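\documentclass[12pt]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{theorem}[equation]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\D}{\mathbb D}
\newcommand{\T}{\mathbb T}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title[Exact denoising of functions of bounded type]{Uniqueness theorems and exact denoising of functions of bounded type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
To identify a discrete linear system, one measures its transfer function at points $z_n$ of the unit disk, $|z_n|\to1$, with independent additive errors of a known common law. We describe all sequences for which the errors can be removed with probability one, whatever that law is. For bounded analytic functions the condition is that $\sum|f(z_n)|=\infty$ for every nonzero $f\in H^\infty$. For meromorphic functions of bounded type, finite at the points $z_n$, it is the strictly stronger condition that $\sum(1-|z_n|)|f(z_n)|=\infty$ for every nonzero $f\in H^\infty$. For separated sequences the second condition is also the criterion for the analytic Nevanlinna class. A uniqueness theorem expresses both conditions through the positions of the points. In the Nevanlinna class, pairwise orthogonality of the laws of the observations does not imply recovery, even for Gaussian noise.
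\end{abstract}

\maketitle

\section{Introduction}

This paper deals with the recovery of a function $f$ in the unit disk $\D$ from the quantities
\begin{equation}\label{obs}
X_n=f(z_n)+\xi_n,\qquad n=1,2,\dots
\end{equation}
Throughout, $Z=\{z_n\}\subset\D$ is a known sequence with $|z_n|\to1$, repetitions being allowed, and the $\xi_n$ are independent complex random variables with a known common law $P$.

A.~Vagharshakyan \cite{V} asked how to choose $Z$ so that $f$ can be recovered with probability one. He proposed a sufficient condition for bounded functions with finite weighted Dirichlet integral. His argument combines a uniqueness theorem with Kakutani's theorem \cite{Ka}, to show that different functions give orthogonal laws of the observations. For general classes of signals, N.~Lev, R.~Peled and Y.~Peres \cite{LPP} showed that such pairwise orthogonality need not give one rule which recovers every signal.

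Two uniqueness properties will occur:
\begin{align}
\sum_n|f(z_n)|&=\infty\quad\text{for every }f\in H^\infty,\ f\not\equiv0,\tag{$U_0$}\label{U0}\\
\sum_n(1-|z_n|)|f(z_n)|&=\infty\quad\text{for every }f\in H^\infty,\ f\not\equiv0.\tag{$U_1$}\label{U1}
\end{align}
Properties of this kind go back to S.~Ya.~Khavinson and N.~K.~Nikolski; see the survey \cite{EE}. Sequences with \eqref{U1} are called thick. They were introduced by P.~Thomas \cite{T} and studied in \cite{NPT}. That the two properties differ is shown in \cite{ET}. Neither changes if $H^\infty$ is replaced by the class of functions of bounded type, that is, quotients of bounded analytic functions. So uniqueness theorems do not distinguish these two classes.

We prove that denoising does distinguish them. Bounded analytic functions can be recovered under every law $P$ if and only if \eqref{U0} holds (Theorem \ref{bounded}). Our main result, Theorem \ref{main}, says that functions of bounded type without poles on $Z$ can be recovered under every law $P$ if and only if $Z$ is thick. Neither theorem requires separation of the points, or moments or a density of the noise. For separated $Z$, thickness is the criterion for the analytic Nevanlinna class too.

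Theorem \ref{example} gives an explicit sequence for which, under Gaussian noise, any two Nevanlinna functions can be told apart with probability one, and yet no recovery rule exists. Theorem \ref{uniq} describes \eqref{U0} and \eqref{U1} through the positions of the points. We do not determine the criterion for functions of bounded type under the Gaussian law alone, nor for the analytic Nevanlinna class when $Z$ is not separated.

\section{Auxiliary results}

We write $\T=\partial\D$, $d_n=1-|z_n|$ and $\rho(z,a)=|z-a|/|1-\bar az|$. The sequence $Z$ is \emph{separated} if $\inf_{m\ne n}\rho(z_m,z_n)>0$. The letters $c,C$ denote positive constants, which may depend on $P$ and on the separation constant. For a measure $\mu$ on $\CC$ we put $\widehat\mu(t)=\int e^{i\langle t,y\rangle}d\mu(y)$, where $\langle t,y\rangle=\re(\bar ty)$. We fix $t_0\in(0,1]$ such that $|\widehat P(t)|\ge1/2$ for $|t|\le t_0$. The norm of a measure is its total variation, so orthogonal probability measures are at distance $2$.

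\begin{definition}
A function of \emph{bounded type} is a quotient $f=F_1/F_2$ with $F_1,F_2\in H^\infty$ and $F_2\not\equiv0$. The class $\mathcal M_Z$ consists of those without poles on $Z$. The Nevanlinna class $\mathcal N$ consists of those without poles in $\D$.
\end{definition}

\begin{definition}
The letter $I$ denotes a half-open dyadic arc of $\T$, with normalized length $|I|=2^{-j}$, $j\ge0$, and midpoint $\zeta_I$. Put
\[
Q_I=\{r\zeta:\ \zeta\in I,\ |I|/2<1-r\le|I|\},\qquad z_I=(1-|I|)\zeta_I .
\]
The arc $I$ is \emph{occupied} if $Q_I$ meets $Z$.
\end{definition}

The boxes $Q_I$ partition $\D$, and their $\rho$-diameters are at most some $\rho_0<1$. For a harmonic function $h\ge0$ we write $h_I=h(z_I)$ and denote a conjugate function by $\tilde h$. By Harnack's inequality $ch_I\le h\le Ch_I$ on $Q_I$. For $a\in\D$ let
\[
k_a(z)=\Big(\frac{1-|a|^2}{1-\bar az}\Big)^2,\qquad
\omega_a(z)=(1-|a|^2)\re\frac{1+\bar az}{1-\bar az}.
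\]
Then $\omega_a$ is positive and harmonic, $\omega_a(0)=1-|a|^2$, and
\begin{equation}\label{omega}
\begin{gathered}
|k_a(z)|\le\omega_a(z),\qquad 1-\rho(z,a)^2\le\omega_a(z),\\
\log\frac1{\rho(z,a)}\le C_\delta\,\omega_a(z)\quad\text{if }\rho(z,a)\ge\delta>0.
\end{gathered}
\end{equation}

The first lemma is a version of an estimate from \cite{NPT}; see also \cite[Lemma A]{ET}.

\begin{lemma}\label{minmod}
Let $f\not\equiv0$ be analytic, $|f|\le1$. There are a positive harmonic function $H$ and finite Blaschke products $B_I$, of degrees $\nu_I\le H_I$, such that
\[
\sum_I\nu_I|I|<\infty,\qquad |f|\ge e^{-H_I}|B_I|\quad\text{on }Q_I.
\]
If $Z$ is separated, there is a positive harmonic $H$ such that $|f(z_n)|\ge e^{-H(z_n)}$ outside a set of indices on which $\sum d_n<\infty$.
\end{lemma}

\begin{proof}
Write $f=Bg$, where $B$ is a Blaschke product and $0<|g|\le1$. Let $B_I$ contain the zeros of $f$ at $\rho$-distance less than $1/2$ from $Q_I$. A zero $a$ enters boundedly many $B_I$. For these arcs $|I|\le C(1-|a|)$ and $\omega_a(z_I)\ge c$. So $\sum\nu_I|I|<\infty$, and by \eqref{omega} and Harnack's inequality we can take
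\[
H=C\Big(1+\log\frac1{|g|}+\sum_{f(a)=0}\omega_a\Big).
\]
For the last assertion, omit the boxes with $\nu_I>0$, each of which contains boundedly many $z_n$, and multiply $H$ by a constant.
\end{proof}

\begin{lemma}\label{peak}
Let $Z$ be separated. For every $n$ and $A\ge1$ there are an analytic function $E$ and a positive harmonic function $\Pi$ such that
\[
|E(z_n)|\ge e^A,\quad |E(z_m)|\le1\ \ (m\ne n),\quad |E|\le e^\Pi,\quad \Pi(0)\le CAd_n.
\]
\end{lemma}

\begin{proof}
Let $w=w(z)$ be an automorphism of $\D$ with $w(z_n)=0$ and $w(0)=-|z_n|$. Put $w_m=w(z_m)$ and $p(w)=\re\frac{1+w}{1-w}$. By separation and Harnack's inequality,
\[
\sum_m(1-|w_m|)\,p(w_m)^{1/2}\le C\int_\D\frac{dA(w)}{(1-|w|)^{1/2}|1-w|}\le C.
\]
So the Blaschke product $B$ formed from the points $w_m\ne0$ with $\lambda p(w_m)>1$ satisfies $|B(0)|\ge e^{-C\sqrt\lambda}$. Take
\[
E=B(w)\exp\Big(\lambda\frac{1+w}{1-w}-1\Big),\qquad \Pi=\lambda p(w),
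\]
where $\lambda$ is a large constant times $A$. Note that $p(-|z_n|)\le d_n$.
\end{proof}

For $v=(\alpha,\beta)$ and $v'=(\alpha',\beta')$ in $\CC^2$ let $v\wedge v'=\alpha\beta'-\alpha'\beta$. Put $e(x)=(x,1)/\sqrt{1+|x|^2}$ and $e(\infty)=(1,0)$. Then $\chi(x,x')=|e(x)\wedge e(x')|\le1$ is the chordal metric of the Riemann sphere $\widehat\CC$.

The next lemma arranges the points in lists along which every function of bounded type changes slowly. The use of Brownian visits to small disks is in the spirit of \cite{LS}.

\begin{lemma}\label{list}
Let $Z$ be separated. For every $N$ there is a random list $\gamma=(n_1,\dots,n_l)$ of distinct indices from $\{1,\dots,N\}$ such that $cd_n\le\PP(n\in\gamma)\le Cd_n$ for $n\le N$, and such that, for every $f$ of bounded type,
\[
q_\gamma(f)=\sum_{i<l}\chi\big(f(z_{n_i}),f(z_{n_{i+1}})\big)^2
\]
has mean at most $C_f$. The constants do not depend on $N$.
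\end{lemma}

\begin{proof}
Choose $\delta\le1/4$ so that the disks $D_n'=\{\rho(z,z_n)<2\delta\}$ are disjoint, and let $D_n=\{\rho(z,z_n)\le\delta\}$. Run a Brownian motion $W_t$ from $0$ until it reaches $\T$. List the visited disks $D_n$, $n\le N$, in the order of their first visits. Call the times of these visits $\tau_1<\dots<\tau_l$, and put $\tau_i=\infty$ for $i>l$. The probability of visiting $D_n$ is $\min(1,\log|z_n|/\log\delta)$, which is comparable to $d_n$.

Let $\Theta$ be $f$ followed by the stereographic projection onto the unit sphere of $\mathbb R^3$, and let $f^\#=|f'|/(1+|f|^2)$. Then $|\Theta(z)-\Theta(z')|=2\chi(f(z),f(z'))$ and $|\Delta\Theta|=8(f^\#)^2$. Since $f$ is of bounded type, its Ahlfors--Shimizu characteristic
\[
J=\frac1\pi\int_\D f^\#(z)^2\log\frac1{|z|}\,dA(z)
\]
is finite \cite[Ch.~1]{H}. Let $\sigma_i$ be the minimum of $\tau_i$ and the exit time from $\{|z|<r\}$, and let $\Theta_i=\Theta(W_{\sigma_i})$. As $|\Theta|=1$, It\^o's formula gives
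\[
\EE|\Theta_{i+1}-\Theta_i|^2=-2\,\EE\,\Theta_i\cdot(\Theta_{i+1}-\Theta_i)
\le\EE\int_{\sigma_i}^{\sigma_{i+1}}|\Delta\Theta(W_t)|\,dt.
\]
Summing and letting $r\to1$, we get
\[
\EE\sum_{i<l}|\Theta(W_{\tau_{i+1}})-\Theta(W_{\tau_i})|^2\le8J.
\]

It remains to replace $W_{\tau_i}$ by $z_{n_i}$. Dufresnoy's theorem \cite[Theorem 6.1]{H} says that if $g$ is meromorphic in $\{|w|<r\}$ and $a=\pi^{-1}\int(g^\#)^2dA<1$, then $r^2g^\#(0)^2\le a/(1-a)$. Hence
\[
\big(\operatorname{diam}\Theta(D_n)\big)^2\le C\int_{D'_n}(f^\#)^2dA;
\]
when the integral exceeds $\pi/2$ this is trivial. Consequently the sum of $\PP(n\in\gamma)(\operatorname{diam}\Theta(D_n))^2$ over $n$ is at most $CJ$, and the lemma follows.
\end{proof}

Next we select among finitely many candidates by pairwise tests, following the method of Le Cam and Birg\'e \cite{B}.

\begin{lemma}\label{tests}
There is $\eta_0\in(0,1/2)$, depending only on $P$, with the following property. Let $0<\eta\le\eta_0$, let $S$ be a finite set of indices, and let $V$ be a finite family of sequences $v=(v_n)_{n\in S}$ in the closed unit ball of $\CC^2$. There is a Borel rule which selects a subfamily $\widehat V\subset V$ from the data $(X_n)_{n\in S}$ so that:

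\textup{(a)} if $v,v'\in\widehat V$, then $|v_n\wedge v'_n|>\eta$ for fewer than $\eta^{-5}$ indices $n$;

\textup{(b)} if $X_n=x_n+\xi_n$ with fixed $x_n\in\CC$, and $v\in V$ satisfies
\begin{equation}\label{fit}
|v_n\wedge e(x_n)|\le\eta^4\quad\text{for all }n\in S,
\end{equation}
then $\PP(v\notin\widehat V)\le2|V|e^{-c/\eta}$.
\end{lemma}

\begin{proof}
Let $\psi(y)$ be the mean of $1-\re\big(e^{i\langle t,y\rangle}/\widehat P(t)\big)$ over the disk $|t|\le t_0$. Then $|\psi|\le3$, and $\EE\psi(x+\xi_n)$ is the mean of $1-\cos\langle t,x\rangle$. So
\[
c_1\min(1,|x|^2)\le\EE\psi(x+\xi_n)\le|x|^2.
\]
For an ordered pair $(v,v')$, with $v_n=(\alpha_n,\beta_n)$, put
\[
S(v,v')=\{n:\ |v_n\wedge v_n'|>\eta,\ |\beta_n|>\eta/2\}.
\]
If this set has at least $\eta^{-5}/2$ elements, average $\psi(X_n-\alpha_n/\beta_n)$ over it. Discard $v$ if the average exceeds $c_1\eta^2/8$, and discard $v'$ otherwise. Let $\widehat V$ consist of the sequences which no test discards.

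Since $|v_n\wedge v_n'|\le|\beta_n|+|\beta'_n|$, a pair violating (a) is tested in at least one order. This proves (a).

Let $n\in S(v,v')$ and note that
\[
|\alpha_n-\beta_nx_n|=|v_n\wedge e(x_n)|\sqrt{1+|x_n|^2}.
\]
If $v$ satisfies \eqref{fit}, this gives first $|x_n|\le C/\eta$ and then $|x_n-\alpha_n/\beta_n|\le C\eta^2$. The average then has mean at most $C\eta^4$. If $v'$ satisfies \eqref{fit}, then
\[
|x_n-\alpha_n/\beta_n|\ge|v_n\wedge e(x_n)|\ge|v_n\wedge v_n'|-|v_n'\wedge e(x_n)|\ge\eta/2,
\]
and the mean is at least $c_1\eta^2/4$. For small $\eta_0$, Hoeffding's inequality shows that a single test discards a sequence satisfying \eqref{fit} with probability at most $\exp(-c\eta^4\eta^{-5})$. This proves (b).
\end{proof}

\begin{lemma}\label{location}
Let $\eta\le\eta_0$ and $\eta^{-5}\le|S|<\infty$. There is a Borel function $\hat x\in\widehat\CC$ of the data $X_n=x_n+\xi_n$, $n\in S$, such that, whenever $\chi(x_n,x)\le\eta^4/2$ for all $n\in S$,
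\[
\PP\big(\chi(\hat x,x)>2\eta\big)\le C\eta^{-8}e^{-c/\eta}.
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{tests} to the constant sequences $e(y)$, where $y$ runs over an $\eta^4/2$-net of $\widehat\CC$ with at most $C\eta^{-8}$ points. Let $\hat x$ be the first selected point, or $\infty$ if there is none. A point $y$ of the net nearest to $x$ satisfies \eqref{fit}. If it is selected, then $\chi(\hat x,y)\le\eta$ by (a).
\end{proof}

The last lemma hides a small number by changing it with small probability. Matching Fourier transforms near the origin is a known source of lower bounds in statistics; see \cite{CJ,DIKL}. Fix a real Schwartz function $\phi$ on $\CC$ with $\widehat\phi=1$ on $\{|t|\le1\}$, and put
\[
\phi_T(y)=T^2\phi(Ty),\qquad\varepsilon_P(T)=\|P-P*\phi_T\|.
\]

\begin{lemma}\label{mask}
For $r\ge0$ and $T\ge1$ there is a Borel family of probability measures $\kappa_x=\kappa_x^{r,T}$ on $\CC$, $|x|\le r$, such that
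\begin{gather*}
\kappa_x(\CC\setminus\{x\})+\int|y-x|\,d\kappa_x(y)\le CrT,\\
\widehat\kappa_x(t)=\widehat\kappa_0(t)\ \text{ for }|t|\le T,\qquad
\|(\kappa_x-\kappa_0)*P\|\le2\varepsilon_P(T).
\end{gather*}
\end{lemma}

\begin{proof}
Let $\delta_x$ be the unit mass at $x$. If $rT>1$, take $\kappa_x=\delta_0$. Otherwise put $\theta(y)=\max_{|x|\le1}|\nabla\phi(y-x)|$, $\theta_T(y)=T^2\theta(Ty)$, $b=1+rT\int\theta\,dA$, and
\[
b\,\kappa_x=\delta_x+\big(\phi_T(y)-\phi_T(y-x)+rT\theta_T(y)\big)\,dA(y).
\]
The density lies between $0$ and $2rT\theta_T$. So $\kappa_x$ is a probability measure and the first estimate holds. The rest follows from
\[
b(\kappa_x-\kappa_0)=(\delta_x-\delta_0)*(\delta_0-\phi_T\,dA).\qedhere
\]
\end{proof}

\section{Uniqueness theorem for bounded analytic functions}

Let weights $w_n>0$ be given. The choices $w_n=1$ and $w_n=d_n$ correspond to \eqref{U0} and \eqref{U1}. For an occupied arc $I$ and $k\ge0$ put
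\[
m_{I,k}=\frac1{|I|}\ \min_{y_1,\dots,y_k\in Z\cap Q_I}\ \sum_{z_n\in Q_I}w_n\prod_{j=1}^k\rho(z_n,y_j),
\]
and put $m_{I,k}=0$ for the other arcs. This number measures the weight left in a box after $k$ zeros are placed there in the best way. Clearly $m_{I,k+1}\le\rho_0m_{I,k}$. Let also
\[
\Psi(m,a)=\min\{1,\ a\log(1+m/a)\},\qquad\Psi(m,0)=0.
\]
This function is concave and nondecreasing in $a\ge0$.

For separated sequences the passage to harmonic functions below is due to \cite{NPT}. The duality between harmonic majorants and measures of bounded balayage is used in \cite{HMNT}. The numbers $m_{I,k}$ serve to remove the separation.

\begin{theorem}\label{uniq}
For any sequence $Z$ with $|z_n|\to1$ the following are equivalent.

\textup{(i)} If $f\in H^\infty$ and $\sum w_n|f(z_n)|<\infty$, then $f\equiv0$.

\textup{(ii)} $\sum_{I,k}|I|\min(1,m_{I,k}e^{-h_I})=\infty$ for every positive harmonic $h$.

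\textup{(iii)} There are numbers $a_{I,k}\ge0$ such that
\begin{equation}\label{bal}
\sum_{I,k}a_{I,k}|I|\,\frac{1-|z_I|^2}{|\zeta-z_I|^2}\le1\quad\text{for all }\zeta\in\T
\end{equation}
and $\Sigma(a):=\sum_{I,k}|I|\,\Psi(m_{I,k},a_{I,k})=\infty$.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Suppose the series in (ii) converges. Let $k_I$ be the least $k$ with $m_{I,k}e^{-h_I}\le1$. Then
\[
\sum_I|I|\big(k_I+m_{I,k_I}e^{-h_I}\big)<\infty.
\]
So the minimizing points for all the $m_{I,k_I}$ are the zeros of a Blaschke product $B$, and $f=Be^{-C(h+i\tilde h)}$ violates (i).

(ii)$\Rightarrow$(i). Let $f$ violate (i), with $|f|\le1$, and apply Lemma \ref{minmod}. Replace each zero $y$ of $B_I$ by a $\rho$-nearest point $y'$ of $Z\cap Q_I$. Then $\rho(z_n,y')\le2\rho(z_n,y)$ for $z_n\in Q_I$, so
\[
|I|\,m_{I,\nu_I}\le2^{\nu_I}e^{H_I}\sum_{z_n\in Q_I}w_n|f(z_n)|.
\]
For $h=2H$ the series in (ii) is therefore at most
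\[
\sum_I\nu_I|I|+(1-\rho_0)^{-1}\sum_nw_n|f(z_n)|<\infty.
\]

For the remaining implications we use the inequalities
\begin{equation}\label{legendre}
\tfrac12\min(1,me^{-2t-2})\le\sup_{a\ge0}\big(\Psi(m,a)-at\big)\le\min(1,me^{-t}),\quad t\ge0.
\end{equation}
The right one follows from $\log(1+m/a)\le t+me^{-t}/a$. For the left one put $s=2t+2$ and $a=\min(1,me^{-s})/s$; then $\Psi(m,a)\ge as$.

(iii)$\Rightarrow$(ii). Integrating \eqref{bal} against the Herglotz measure of $h$ gives $\sum a_{I,k}|I|h_I\le h(0)$. By \eqref{legendre}, $\Sigma(a)$ is at most $h(0)$ plus the series in (ii).

(ii)$\Rightarrow$(iii). Suppose (iii) fails. Then $\Sigma$ is bounded, say by $M$, on the families satisfying \eqref{bal}. Indeed, if $\Sigma(a^{(j)})\ge4^j$ for $j\ge1$, then $\Sigma(\sum2^{-j}a^{(j)})=\infty$ by concavity and monotonicity.

Fix a finite set $\mathcal E$ of pairs $(I,k)$. We maximize the concave function $\Sigma$ over nonnegative families supported on $\mathcal E$, subject to \eqref{bal}. This is a linear constraint with values in $C(\T)$, and it is strict at $a=0$. The Lagrange multiplier theorem \cite[\S8.3]{L} gives a nonnegative measure on $\T$ whose Poisson integral $h$ satisfies
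\[
\Sigma(a)-\sum_{\mathcal E}a_{I,k}|I|h_I+h(0)\le M
\]
for all nonnegative $a$ supported on $\mathcal E$. By \eqref{legendre},
\[
h(0)+\tfrac12\sum_{\mathcal E}|I|\min(1,m_{I,k}e^{-2h_I-2})\le M.
\]
Let $\mathcal E$ exhaust all pairs and pass to a locally uniform limit $h$ of these functions. Then $2h+2$ violates (ii).
\end{proof}

\section{De-noising problem for functions of bounded type}

We return to the observations $X=(X_n)$ given by \eqref{obs}. The following notion is that of \cite{LPP}, adapted to functions.

\begin{definition}
A class $\mathcal F\subset\mathcal M_Z$ is \emph{recoverable} under $P$ if for each $z\in\D$ there is a Borel map $\Phi_z:\CC^{\mathbb N}\to\widehat\CC$ such that, for every $f\in\mathcal F$, we have $\Phi_z(X)=f(z)$ with probability one.
\end{definition}

Taking $z$ in a countable dense set, one then obtains the whole function with probability one. The maps $\Phi_z$ may depend on $Z$ and $P$.

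To disprove recoverability we randomize the signal, as in \cite{LPP}. Let $f^0,f^1$ be random elements of $\mathcal F$, independent of the noise, which take two different non-random values at some point. If $\mathcal F$ is recoverable, Fubini's theorem shows that the two resulting laws of $X$ are orthogonal.

We call $P$ \emph{band-limited} if $\widehat P$ has compact support. Then $P=P*\phi_T$ for large $T$, so $P$ has a smooth density with integrable gradient. There are such laws with mean zero and all moments finite.

For nondegenerate Gaussian noise, Kakutani's theorem \cite{Ka} says that two functions $f,g$ give orthogonal laws of $X$ exactly when
\begin{equation}\label{kak}
\sum_n|f(z_n)-g(z_n)|^2=\infty.
\end{equation}
We first show that, in the algebras of bounded functions described below, this pairwise condition does yield a recovery rule, and does so for any noise. The duality step is familiar from linear estimation on convex classes \cite{D}.

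\begin{theorem}\label{bounded}
Let $\mathcal A\subset H^\infty$ be an algebra with a norm $\|\cdot\|_{\mathcal A}\ge\|\cdot\|_\infty$ whose closed unit ball is closed under locally uniform convergence. The following are equivalent.

\textup{(a)} $\sum|f(z_n)|=\infty$ for every nonzero $f\in\mathcal A$.

\textup{(b)} $\mathcal A$ is recoverable under every law $P$.

\textup{(c)} $\mathcal A$ is recoverable under some law with a density in $W^{1,1}(\CC)$.
\end{theorem}

This applies to $H^\infty$, where (a) is \eqref{U0}, and to the class of bounded functions with finite weighted Dirichlet integral considered in \cite{V}.

\begin{proof}
Clearly (b) implies (c). For a law as in (c), a shift by $x$ changes $P$ by at most $C|x|$ in norm. So the laws of $X$ for $f$ and for $0$ differ by at most $C\sum|f(z_n)|$. If this sum is finite, a small multiple of $f$ makes the distance less than $2$. Thus (c) implies (a).

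Assume (a), and fix $z\in\D$ and $0<\epsilon<1$. For some $N$,
\[
|f(z)|\le\epsilon\max\Big\{\|f\|_{\mathcal A},\ \Big(\sum_{n\le N}|f(z_n)|^4\Big)^{1/4}\Big\},\qquad f\in\mathcal A.
\]
Otherwise Montel's theorem would give a nonzero $f\in\mathcal A$ for which $f^4$ violates (a). By the Hahn--Banach theorem there are numbers $\lambda_n$ with
\[
\Big|f(z)-\sum_{n\le N}\lambda_nf(z_n)\Big|\le\epsilon\|f\|_{\mathcal A},\qquad\sum_{n\le N}|\lambda_n|^{4/3}\le\epsilon^{4/3}.
\]
For $0<t\le t_0$ put
\[
\psi_t(y)=\frac1t\im\frac{e^{it\re y}}{\widehat P(t)}+\frac it\im\frac{e^{it\im y}}{\widehat P(it)}.
\]
Then $|\psi_t|\le4/t$, and $\EE\psi_t(x+\xi_n)=(\sin(t\re x)+i\sin(t\im x))/t$ differs from $x$ by at most $t^2|x|^3$. Take $t_n=t_0|\lambda_n|^{1/3}$, omitting the terms with $\lambda_n=0$. The sum $\sum\lambda_n\psi_{t_n}(X_n)$ has variance at most $C\epsilon^{4/3}$. Its mean differs from $f(z)$ by at most $\epsilon\|f\|_{\mathcal A}+\epsilon^{4/3}\|f\|_\infty^3$. Along $\epsilon=2^{-j}$ these sums converge to $f(z)$ almost surely.
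\end{proof}

For unbounded functions there is a new obstruction.

\begin{lemma}\label{obstruction}
Let $Z$ be separated, and let $h$ be a positive harmonic function with
\[
\sum_nd_ne^{-h(z_n)}<\infty,\qquad\sum_n\varepsilon_P\big(e^{h(z_n)}\big)\le\frac14.
\]
Then $\mathcal N$ is not recoverable under $P$.
\end{lemma}

\begin{proof}
Let $\|g\|_{\mathcal N}$ be the supremum of the means of $\log(1+|g|)$ over the circles $|z|=r<1$. This functional is subadditive. Its sublevel sets are compact for locally uniform convergence, and their union is $\mathcal N$. Fix $z_0\in\D\setminus Z$ and put
\[
H=1+\sum_{m\ge1}e^{-h(z_m)}\omega_{z_m},\qquad T_n=e^{h(z_n)},\qquad L_n=e^{h(z_n)+H(z_n)}.
\]
Let $f_0$ be analytic with $|f_0|=e^{-4(h+H)}$. The constants below do not depend on $N$.

Fix $N$ and temporarily renumber $z_1,\dots,z_N$ so that $h(z_n)$ is nondecreasing. Then
\begin{equation}\label{order}
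1+\sum_{1\le m<n}\omega_{z_m}(z_n)\le e^{h(z_n)}H(z_n)\le L_n,\qquad n\le N.
\end{equation}
Let $B_n$ be the Blaschke product with zeros $z_0,\dots,z_{n-1}$. By \eqref{omega}, $|B_n(z_n)|\ge e^{-CL_n}$. For $t\ne0$ take $E$ from Lemma \ref{peak} with $A=\lceil1+\log^+|t|+CL_n\rceil$, and put
\[
G_{n,t}=\frac{t\,k_{z_n}B_nE}{B_n(z_n)E(z_n)},\qquad G_{n,0}=0.
\]
This function vanishes at $z_0,\dots,z_{n-1}$ and equals $t$ at $z_n$. Since $|G_{n,t}|\le|k_{z_n}E|$, we have $\log(1+|G_{n,t}|)\le\Pi+\omega_{z_n}$ and
\begin{equation}\label{G}
\begin{gathered}
|G_{n,t}(z_m)|\le\omega_{z_n}(z_m)\quad(m>n),\\
\|G_{n,t}\|_{\mathcal N}\le Cd_n(L_n+\log^+|t|).
\end{gathered}
\end{equation}

Let $s\in\{0,1\}$ and $g_0\equiv s$. Given $g_{n-1}$, put $x_n=f_0(z_n)g_{n-1}(z_n)$. Draw $y_n$ from the law $\kappa_{x_n}$ of Lemma \ref{mask} with $r=L_n^{-3}$ and $T=T_n$, and set
\[
t_n=(y_n-x_n)/f_0(z_n),\qquad g_n=g_{n-1}+G_{n,t_n}.
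\]
This is legitimate, because \eqref{order} and \eqref{G} give $|x_n|\le L_n^{-3}$. The random function $f^s_N=f_0g_N$ satisfies $f^s_N(z_0)=sf_0(z_0)$ and $f^s_N(z_n)=y_n$ for $1\le n\le N$. As $\log^+|t_n|\le4\log L_n+|y_n-x_n|$, Lemma \ref{mask} gives
\[
\EE\|G_{n,t_n}\|_{\mathcal N}\le Cd_nL_n\cdot L_n^{-3}T_n\le Cd_ne^{-h(z_n)}.
\]
Hence $\EE\|f^s_N\|_{\mathcal N}$ is bounded in $N$.

Conditionally on $y_m,\xi_m$ with $m<n$, the observation $y_n+\xi_n$ has law $\kappa_{x_n}*P$. This is within $2\varepsilon_P(T_n)$ of the law $\kappa_0*P$, which depends neither on the past nor on $s$. So the law of $(X_1,\dots,X_N)$ is within $1/2$ of a product measure independent of $s$. The laws for $s=0$ and $s=1$ are therefore at distance at most $1$.

Restore the original numbering. The laws of $f^s_N$ are tight. Along a subsequence they converge weakly, for both $s$, to the laws of random functions $f^s\in\mathcal N$ with $f^s(z_0)=sf_0(z_0)$. Total variation is lower semicontinuous under weak convergence. So for every $k$ the laws of $(X_1,\dots,X_k)$ for $f^0$ and $f^1$ are at distance at most $1$. The same then holds for the laws of $X$, which are thus not orthogonal.
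\end{proof}

\begin{theorem}\label{example}
Let $Z$ consist of the points
\[
(1-2^{-j})\exp(2\pi ik2^{-j}),\qquad j\ge1,\quad0\le k<2^j/j,
\]
and let $P$ be a nondegenerate Gaussian law. Then $H^\infty$ is recoverable, and any two distinct functions of $\mathcal N$ give orthogonal laws of $X$. However, $\mathcal N$ is not recoverable.
\end{theorem}

\begin{proof}
The sequence is separated and has one point in each occupied box. Apply Theorem \ref{uniq} with $w_n=1$, so that $m_{I,0}=1/|I|$ for occupied $I$. For $j\ge10$ let $\Gamma_j=\{e^{2\pi ix}:1/(2j)\le x\le1/j\}$. Put $a_{I,0}=c/j$ if $I\subset\Gamma_j$ and $|I|=2^{-j}$, and let all other $a_{I,k}$ vanish.

The arcs of length $2^{-j}$ contribute to \eqref{bal} at most
\[
Ccj^{-1}\min\big(1,\,2^{-j}/\operatorname{dist}(\zeta,\Gamma_j)\big).
\]
For $\zeta=e^{2\pi ix}$, $0\le x<1$, this is at most $Cc2^{-j}$ unless $1/4<jx<5/4$. The sum of $1/j$ over the latter $j$ is bounded. So \eqref{bal} holds for small $c$. Also $\Psi(2^j,c/j)\ge c\log2$, and the chosen arcs of length $2^{-j}$ have total length at least $1/(4j)$. Thus $\Sigma(a)=\infty$ and \eqref{U0} holds.

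By Theorem \ref{bounded}, $H^\infty$ is recoverable. If $f\ne g$ belong to $\mathcal N$, write $f-g$ as a quotient of bounded functions and apply \eqref{U0} to the square of the numerator. This gives \eqref{kak}.

Now let $h=M+\log(2/|1-z|)$ with $M>0$. At the points with index $j$ we have $e^h\ge e^Mj/4$, so $\sum d_ne^{-h(z_n)}\le C\sum j^{-2}$. The Fourier transform of $P-P*\phi_T$ is $\widehat P(t)(1-\widehat\phi(t/T))$, which vanishes for $|t|\le T$. For $T\ge1$ its $W^{2,2}$ norm is at most $Ce^{-cT^2}$, and therefore $\varepsilon_P(T)\le Ce^{-cT^2}$. Hence
\[
\sum_n\varepsilon_P(e^{h(z_n)})\le C\sum_j2^j\exp(-ce^{2M}j^2)\le1/4
\]
for large $M$, and Lemma \ref{obstruction} applies.
\end{proof}

So pairwise orthogonality is not the right condition for functions of bounded type. Our main theorem says that thickness is.

\begin{theorem}\label{main}
For any sequence $Z\subset\D$ with $|z_n|\to1$ the following are equivalent.

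\textup{(a)} $\sum(1-|z_n|)|f(z_n)|=\infty$ for every nonzero $f\in H^\infty$.

\textup{(b)} $\mathcal M_Z$ is recoverable under every law $P$.

\textup{(c)} $\mathcal M_Z$ is recoverable under some band-limited law $P$.

\noindent If $Z$ is separated, the equivalence holds also with $\mathcal N$ in place of $\mathcal M_Z$.
\end{theorem}

\begin{proof}
Clearly (b) implies (c).

\medskip
\emph{Proof that} (c) \emph{implies} (a). Let $\widehat P$ vanish outside $\{|t|\le T_0\}$, $T_0\ge1$. Suppose that $f_0\not\equiv0$ is analytic, $|f_0|\le1$, and $\sum d_n|f_0(z_n)|<\infty$.

If $Z$ is separated, Lemma \ref{minmod} gives a positive harmonic $H$ with $\sum d_ne^{-H(z_n)}<\infty$. Since $\varepsilon_P(T)=0$ for $T\ge T_0$, Lemma \ref{obstruction} applies to $h=H+\log T_0$. So even $\mathcal N$ is not recoverable.

For general $Z$ we use poles. Let $\zeta_1,\zeta_2,\dots$ be the distinct points of $Z$, with multiplicities $M_j$. Fix $\zeta_0\in\D\setminus Z$ with $f_0(\zeta_0)\ne0$. Choose disjoint disks $D_j\not\ni\zeta_0$ with centers $\zeta_j$ and radii less than $(1-|\zeta_j|)/2$. Let $p_j$ be a polynomial which vanishes at $\zeta_0,\dots,\zeta_{j-1}$ and equals $1$ at $\zeta_j$. Put
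\[
G_{j,t}(z)=t\,p_j(z)\,\frac{\zeta_j-a}{z-a}.
\]
Here $a\in D_j\setminus\{\zeta_j\}$ is chosen, as a Borel function of $t$, so close to $\zeta_j$ that $|G_{j,t}|\le2^{-j}$ on $\overline\D\setminus D_j$.

Let $s\in\{0,1\}$ and $g_0\equiv s$. Given $g_{j-1}$, put $x_j=f_0(\zeta_j)g_{j-1}(\zeta_j)$, so that $|x_j|\le2|f_0(\zeta_j)|$. Draw $y_j$ from $\kappa_{x_j}$ with $r=2|f_0(\zeta_j)|$ and $T=T_0M_j$. If $y_j=x_j$, as happens when $f_0(\zeta_j)=0$, put $g_j=g_{j-1}$. Otherwise put $g_j=g_{j-1}+G_{j,t}$ with $t=(y_j-x_j)/f_0(\zeta_j)$. By Lemma \ref{mask},
\[
\EE\sum_{j:\,y_j\ne x_j}(1-|\zeta_j|)\le C\sum_jM_j(1-|\zeta_j|)|f_0(\zeta_j)|<\infty.
\]
So, almost surely, the points $a$ which were used are the zeros of a Blaschke product $B$. The maximum principle gives $|B(g_j-g_{j-1})|\le2^{-j}$ in $\D$. Hence $f^s=f_0\lim g_j$ belongs to $\mathcal M_Z$, with $f^s(\zeta_j)=y_j$ for $j\ge1$ and $f^s(\zeta_0)=sf_0(\zeta_0)$.

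Conditionally on all earlier draws and observations, the $M_j$ observations at $\zeta_j$ have the characteristic function
\[
\widehat\kappa_{x_j}(t_1+\dots+t_{M_j})\,\widehat P(t_1)\cdots\widehat P(t_{M_j}).
\]
It vanishes unless $|t_1+\dots+t_{M_j}|\le T_0M_j$, so by Lemma \ref{mask} it does not depend on $x_j$. Thus $f^0$ and $f^1$ give exactly the same law of $X$, and $\mathcal M_Z$ is not recoverable.

\medskip
\emph{Proof that} (a) \emph{implies} (b). Let $K$ be the compact metrizable space of analytic maps $F=(F_1,F_2)$ from $\D$ to the closed unit ball of $\CC^2$. Let $K^*$ be the open subset where $F_2\not\equiv0$. Every function of bounded type has the form $f_F=F_1/F_2$ with $F\in K^*$. The value $f_F(z)\in\widehat\CC$ is a Borel function of $F$, being determined by the first nonzero Taylor coefficient of $F$ at $z$. Since $F(z)$ is a multiple of $e(f_F(z))$,
\begin{equation}\label{wedge}
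|F\wedge G|\le\chi(f_F,f_G)\le1,\qquad F,G\in K^*.
\end{equation}

We shall define a Borel subset of $K^*\times\CC^{\mathbb N}$, whose elements we call \emph{compatible} pairs, with two properties.
\begin{enumerate}
\item If $f_F\in\mathcal M_Z$ is the true function, then $(F,X)$ is almost surely compatible.
\item If $(F,X)$ and $(G,X)$ are compatible, then $u=F\wedge G\equiv0$, that is, $f_F=f_G$.
\end{enumerate}
This is enough. The points $(X,f_F(z))$ with $(F,X)$ compatible form an analytic set, which by (2) is the graph of a partial function of $X$. By Lusin's separation theorem this function is Borel on its domain, and by Kuratowski's theorem it extends to a Borel map $\Phi_z$ on $\CC^{\mathbb N}$ \cite[14.7 and 12.2]{Ke}. By (1), $\Phi_z$ recovers $f(z)$.

Below, $\eta$ runs over negative powers of $2$. We distinguish two cases.

\medskip
\emph{Case 1: there is a positive harmonic $h$ with $\sum|I|e^{-h_I}<\infty$, the sum being taken over the occupied arcs.} Here we estimate the function in each box separately.

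For an occupied $I$ and $\eta\le\eta_0$ choose a finite set $V_{I,\eta}\subset K$ which approximates every element of $K$ within $\eta^4$ on $Q_I$. Moving $z_I$ to the origin, truncating Taylor series and rounding coefficients, we see that one can have $\log|V_{I,\eta}|\le C\log^2(1/\eta)$. Apply Lemma \ref{tests} to the values of these maps at the points $z_n\in Q_I$. Say that $F$ \emph{passes} $(I,\eta)$ if it is within $\eta^4$ on $Q_I$ of a selected map. Put
\[
Y_I(F,X)=1+\sum\{\eta^{-5}:\ \eta\le\eta_0,\ F\text{ does not pass }(I,\eta)\}.
\]
Call $(F,X)$ compatible if $\sum|I|e^{-h_I}Y_I(F,X)<\infty$, again over the occupied arcs.

If $f_F$ is the true function, a map approximating $F$ satisfies \eqref{fit}. So $F$ fails to pass with probability at most $2|V_{I,\eta}|e^{-c/\eta}$. Hence $\EE Y_I\le C$, which proves (1).

To prove (2), fix $I$ and put $Y=Y_I(F,X)+Y_I(G,X)$. If $\eta\le\eta_0$ and $\eta^{-5}>Y$, both maps pass. By Lemma \ref{tests}(a), fewer than $\eta^{-5}$ indices with $z_n\in Q_I$ then satisfy $|u(z_n)|>3\eta$. It follows by monotonicity that
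\[
\#\{n:\ z_n\in Q_I,\ |u(z_n)|>t\}\le C(Y+t^{-5}),\qquad0<t\le1.
\]
Therefore $\sum_{z_n\in Q_I}|u(z_n)|^6\le CY$. The bounded function $g=u^6e^{-C(h+i\tilde h)}$ thus satisfies $\sum d_n|g(z_n)|<\infty$. By hypothesis (a), $u\equiv0$.

\medskip
\emph{Case 2: there is no such $h$.} Now a box may contain a single point, and we pool observations along the lists of Lemma \ref{list}.

Choose one point of $Z$ in each occupied box and split these points into finitely many separated sequences. For at least one of them,
\begin{equation}\label{div}
\sum d_ne^{-h(z_n)}=\infty\quad\text{for every harmonic }h\ge0.
\end{equation}
Otherwise, adding the corresponding functions and using Harnack's inequality, we would be in Case 1. Keep only this sequence and its observations, and call it $\{z_n\}$ again. Put
\[
b_N=\min_{h}\Big(h(0)+\sum_{n\le N}d_ne^{-h(z_n)}\Big),
\]
where $h$ runs over nonnegative harmonic functions. By Harnack's theorem the minimum is attained, at some $h_N$. The same theorem and \eqref{div} show that $b_N\to\infty$.

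Take $N$ so large that $b_N^{-1/48}\le\eta_0$. For $n\le N$ let $\eta_n$ be the power of $2$ with
\begin{equation}\label{eta}
\eta_n^{48}\le e^{-h_N(z_n)}/b_N<(2\eta_n)^{48}.
\end{equation}
Let $\gamma=(n_1,\dots,n_l)$ be a list, let $n=n_i$, and put $R=\eta_n^{-5}$. If $i\ge R$, let $\hat x_{\gamma,n}$ be the estimate of Lemma \ref{location} with $\eta=\eta_n$, computed from the window $S=\{n_{i-R+1},\dots,n_i\}$. If $i<R$, put $\hat x_{\gamma,n}=\infty$. Define
\[
\Lambda_N(F,X)=\EE_\gamma\sum_{n\in\gamma}e^{-h_N(z_n)/2}\,\chi\big(\hat x_{\gamma,n},f_F(z_n)\big)^{48}.
\]
Here $\EE_\gamma$ is the finite average over lists given by Lemma \ref{list}, so $\Lambda_N$ is a Borel function of $(F,X)$. We claim that if $f=f_F$ is the true function, then
\begin{equation}\label{risk}
\EE\,\Lambda_N(F,X)\le C_f\sqrt{b_N}.
\end{equation}

Call $n=n_i\in\gamma$ \emph{bad} if $i<R$, or if the values of $f$ at two consecutive points of its window are at chordal distance more than $\eta_n^9/2$. For a fixed $\eta$, at most $4\eta^{-18}q_\gamma(f)$ steps of the list exceed $\eta^9/2$. Each step lies in fewer than $\eta^{-5}$ windows of length $\eta^{-5}$. So at most $4\eta^{-23}(1+q_\gamma(f))$ bad indices have $\eta_n=\eta$. By \eqref{eta}, each of them has $e^{-h_N(z_n)/2}\le C\sqrt{b_N}\,\eta^{24}$. Summing over $\eta$ and using Lemma \ref{list}, we find that the bad indices contribute at most $C_f\sqrt{b_N}$ to $\Lambda_N$.

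If $n$ is not bad, all values of $f$ in its window are within $\eta_n^4/2$ of $f(z_n)$. Lemma \ref{location} gives
\[
\EE\,\chi\big(\hat x_{\gamma,n},f(z_n)\big)^{48}\le C\eta_n^{48}\le Ce^{-h_N(z_n)}/b_N.
\]
Since $\PP(n\in\gamma)\le Cd_n$ and $\sum_{n\le N}d_ne^{-h_N(z_n)}\le b_N$, these indices contribute at most $C$ to $\EE\Lambda_N$. This proves \eqref{risk}.

Choose $N_j$ with $b_{N_j}\ge4^j\eta_0^{-48}$. Call $(F,X)$ compatible if
\[
\Lambda_{N_j}(F,X)/b_{N_j}\to0.
\]
By \eqref{risk} these ratios have summable means for the true function, which proves (1).

Let $(F,X)$ and $(G,X)$ be compatible. By \eqref{wedge}, the triangle inequality for $\chi$, and the bound $\PP(n\in\gamma)\ge cd_n$,
\[
\sum_{n\le N}d_ne^{-h_N(z_n)/2}|u(z_n)|^{48}\le C\big(\Lambda_N(F,X)+\Lambda_N(G,X)\big)=o(b_N)
\]
along $N=N_j$. Suppose that $u\not\equiv0$. By Lemma \ref{minmod} there is a positive harmonic $H$, independent of $N$, with $|u(z_n)|\ge e^{-H(z_n)}$ outside a set of indices on which $\sum d_n<\infty$. Use $h_N/2+48H$ as a competitor in the definition of $b_N$. Since $h_N(0)\le b_N$, we obtain
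\[
b_N\le\tfrac12b_N+48H(0)+O(1)+o(b_N).
\]
This is impossible, because $b_N\to\infty$. Hence $u\equiv0$, and (2) holds.

Thus $\mathcal M_Z$ is recoverable in both cases, and so is its subclass $\mathcal N$.
\end{proof}

\end{document}
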